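# Classification Pays for Planning: Polynomial-Time Reductions for Coverable POMDPs with States Revealed in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a reduction to binary classification which uses polynomial space, and polynomially many subproblems, random bits and interactions, can be converted into one that runs in polynomial time. The original reduction may evaluate its learned classifiers exponentially often, and both the classifiers and the environment are black boxes. The conversion assumes inverse-polynomial regret on every created problem and charges one step for evaluating a classifier.

Under these assumptions we reduce partially observed reinforcement learning to classification, provided that hidden states are revealed after each training episode. The time is polynomial in the horizon, the number of actions, the bit length of states and observations, the inverse accuracy, and the coverability of the hidden state. No expert, planner, model class or observability condition is needed. In the worst case, neither the revealed states nor the dependence on coverability can be dropped.

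## 1. Introduction

**Motivation.** Langford and Zadrozny (2005a) bounded the regret of a policy in an arbitrary decision process by the regrets of binary classifiers. Their labels come from the optimal policy, so the bound is not an algorithm. They left temporal credit assignment and the creation of training sets unsolved, and suggested that this gap might be unavoidable.

When the state is observed, dynamic programming can assign credit. When it is hidden, an action may be valuable only because of what it reveals in combination with many other actions. The difficulty remains when actions have no effect on the state, so that there is nothing to explore. We ask whether the ability to classify is enough to overcome it.

**A Simple Attempt.** Classifiers can supply a model of the environment, and one can plan in that model by backward induction over histories. The intermediate tables are exponentially large, so it is natural to store each of them in another classifier. Three things go wrong.

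1. A classifier is accurate only on its training distribution, while a planner consults the whole table.
2. Each table is computed from several entries of the previous one, so errors can multiply at every step.
3. An error-correcting code could protect the tables, but even one symbol of the encoded model depends on exponentially many of the model's entries.

**Results.** Throughout, every created problem must be solved to inverse-polynomial regret, and classifiers are evaluated at unit cost.

Section 2 shows that the learner can be made to do the encoding. It may introduce errors while doing so. What comes out is nevertheless an exact codeword for a slightly different classifier, which is almost as good on the original problem. Consequently polynomial space can be traded for polynomial time in any reduction with polynomially many subproblems, random bits and interactions (Theorem 2.6).

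Section 3 applies this to partially observed processes, which may have exponentially many hidden states.

- Given transitions sampled from fixed distributions over hidden states, we compete with every history-dependent policy that those distributions cover, in time polynomial in the density ratio (Theorem 3.4).
- Given only episodes whose states are revealed afterwards, we explore and find a near-optimal policy, in time polynomial in the coverability (Theorem 3.7).

### 1.1. Past Work

Policy Search by Dynamic Programming (Bagnell et al., 2004) and Conservative Policy Iteration (Kakade & Langford, 2002) need a good distribution over states. Under partial observability, a distribution over hidden states lets the former compete with memoryless policies only. Imitation reductions (Ross et al., 2011) need an expert. Trajectory trees (Kearns et al., 2000) have exponential size.

Coverability is due to Xie et al. (2023). Amortila et al. (2024) use it for exploration in MDPs, with planning or policy optimization as a subroutine. Lee et al. (2023) introduced states revealed in hindsight. Their bounds are polynomial in the number of states and their algorithms call an optimal planner. Golowich et al. (2022) and Cai et al. (2024) obtain quasi-polynomial time for tabular processes under an observability condition. Cai et al. also obtain polynomial time when the history determines the state.

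Golowich et al. (2024) and Rohatgi and Foster (2025) study regression oracles restricted to a fixed concept class. Our learner is unrestricted, as in Langford and Zadrozny (2005a). This is a stronger assumption, and our results do not conflict with their separations.

The closest technical work is in complexity theory. Alternating learning with self-correction is due to Impagliazzo and Wigderson (2001). Trevisan and Vadhan (2007) extended it to PSPACE using the arithmetization of Shamir (1992) and Shen (1992); see also Klivans et al. (2013). Lemma 2.5 is that argument, and it already handles a simulator whose code is known. With a black box, arithmetization requires access to a low-degree extension of the box (Aaronson & Wigderson, 2009). Our new step, Lemma 2.4, manufactures such an extension. It uses low-degree testing to discipline an untrusted table, an idea from Babai et al. (1991).

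## 2. A Reduction of Computation to Classification

### 2.1. Definitions

**Definition 2.1** *(Reduction)* A reduction is a randomized program which interacts with an environment, poses classification problems, and outputs a program for a policy.

It poses a problem by writing a *sampler*, a program that outputs a bit string $x$ and a binary label. The sampler may itself interact with the environment. The *learner* answers with a classifier $c$, which all programs may thereafter evaluate in one step.

The *regret* of $c$ is its error rate on the sampler's distribution minus the least error rate of any function of $x$. A learner is *$\rho$-accurate* if all its answers have regret at most $\rho$.

The learner is otherwise arbitrary. It may be randomized, know the environment and everything that has happened so far, and place its errors adversarially.

**Definition 2.2** *(Space and Time)* A reduction has *space $S$* if it poses at most $S$ problems, and if its main program, its samplers and its output policy each

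- always halt,
- use at most $S$ bits of memory, including their own text, and
- use at most $S$ random bits and exchange at most $S$ bits with the environment.

It has *time $S$* if each of these programs also runs for at most $S$ steps.

A uniform draw from $k$ alternatives counts as $\lceil\log_2k\rceil$ random bits. A reduction of space $S$ may evaluate its classifiers at every point of their domains.

### 2.2. The Reduction

**Preparation.** Fix a reduction $\mathcal R$ of space $S$ and pad all its features to $S$ bits. Run its programs on a universal machine whose configurations have $n=\mathrm{poly}(S)\ge S$ bits, including an $S$-bit register for classifier queries.

A configuration is *external* if it is about to halt, make a random draw, communicate with the environment, or pose a problem. Let $\mathrm{next}(u)$ be the successor of configuration $u$, with $\mathrm{next}(u)=u$ when $u$ is external. Then $\mathrm{jump}=\mathrm{next}^{2^n}$ carries a running program to its next external configuration.

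Let $m=3n$. Choose a prime $p$ with $4m+4<p\le 8m+8$, and let $\mathbb F$ be the field with $p$ elements. Our polynomials have at most $m$ variables and total degree $d\le 2m$. For $g:\mathbb F^k\to\mathbb F$, define

$$\mathrm{vote}_g(w,v)=\sum_{i=1}^{d+1}(-1)^{i+1}\binom{d+1}{i}g(w+iv),\qquad \kappa=\frac1{2(d+2)^2}.$$

If $g$ has degree at most $d$, its $(d+1)$st differences vanish, so $\mathrm{vote}_g(w,v)=g(w)$ for all $w,v$. We use the following converse.

**Fact** (Rubinfeld & Sudan, 1996). *Let $p>2d+2$ be prime. If $\mathrm{vote}_g(w,v)\ne g(w)$ for at most a $\kappa$ fraction of pairs $(w,v)$, then $g$ differs from some polynomial of total degree at most $d$ on at most a $2\kappa$ fraction of points.*

**Algorithm.** There are three routines.

*Refresh.* The input is a procedure for a function $G(w;y)$ and a sampler for a distribution $\mu$ over $y$. Here $y$ is a bit string of fixed length at most $S$, possibly empty. For every $y$, the function $G(\cdot;y)$ is a polynomial of degree at most $d$ on $\mathbb F^k$.

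1. Pose the following problem. Draw $y\sim\mu$, a uniform $w$, and a uniform $i\in\{1,\dots,\lceil\log_2p\rceil\}$. The features are $(w,y,i)$ and the label is bit $i$ of $G(w;y)$.
2. Let $g_y(w)$ be the integer formed by the predicted bits, reduced modulo $p$.
3. Draw and store $M$ independent uniform pairs $(w_j,v_j)$.
4. Return the following deterministic procedure $F(w;y)$. If $\mathrm{vote}_{g_y}(w_j,v_j)\neq g_y(w_j)$ for more than a $\kappa/2$ fraction of the $j$, output $0$. Otherwise output the most frequent value among the $\mathrm{vote}_{g_y}(w,v_j)$.

*Encode.* The input is a classifier $c$ and the sampler on which it was trained. Set $F_0(y)=c(y)$. For $i=1,\dots,S$ and $y\in\{0,1\}^{S-i}$, define

$$G_i(w_1,\dots,w_i;y)=(1-w_i)\,F_{i-1}(w_{<i};0y)+w_i\,F_{i-1}(w_{<i};1y).$$

Let $F_i$ be the refresh of $G_i$ with degree $i$, where $y$ is distributed as the suffix $x_{>i}$ of the sampler's features. Return $F_S$. The *encoded classifier* is $c^*(x)=1[F_S(x)\ne0]$.

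*Simulate.* Maintain a fast procedure for jump relative to the encoded classifiers obtained so far (Lemma 2.5). Use it to run the main program of $\mathcal R$, its samplers and its output policy. Whenever $\mathcal R$ poses a problem, pose it with the fast sampler, encode the answer $c$, and give $c^*$ to $\mathcal R$.

**Discussion.** A refreshed procedure calls only one classifier. Its running time is therefore bounded by a fixed polynomial, however long the chain of refreshes that led to it.

The test in step 4 is what lets us handle black boxes. The learner may ruin $G(\cdot;y)$ entirely for a few values of $y$. Later stages combine all values of $y$, so one ruined block could leave them far from every polynomial. The test turns each ruined block into some polynomial. The mistake then amounts to a change in the classifier being encoded, confined to that block.

### 2.3. Analysis

Let $\lambda=8(2m+2)^3\lceil\log_2p\rceil$, and suppose the learner is $\rho'$-accurate with $\lambda\rho'<1$.

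**Lemma 2.3** *(Refresh)* For some $M=O(m^4(m\log p+\log(1/\delta')))$, the following hold with probability at least $1-\delta'$.

1. For every $y$, the function $F(\cdot;y)$ is a polynomial of degree at most $d$.
2. $\Pr_{y\sim\mu}[F(\cdot;y)\not\equiv G(\cdot;y)]\le\lambda\rho'$. In particular, $F\equiv G$ when $y$ is empty.

**Proof.** The functions $g_y$ are fixed before the pairs are drawn. Call $y$ *decodable* if $g_y$ differs from a polynomial $H_y$ of degree at most $d$ on at most a $2\kappa$ fraction of points.

For fixed $w$ and uniform $v$, each point $w+iv$ with $1\le i\le d+1$ is uniform. For decodable $y$, therefore,

$$\Pr_v[\mathrm{vote}_{g_y}(w,v)\ne H_y(w)]\le2\kappa(d+1)\le\tfrac14 .$$

This also shows that $H_y$ is unique. By Hoeffding's inequality and a union bound over all $y$ and $w$, with probability at least $1-\delta'$:

- for every $y$, the failure rate measured in step 4 is within $\kappa/4$ of its true value;
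- for every decodable $y$ and every $w$, a majority of the $M$ votes equal $H_y(w)$.

If $y$ fails the test, then $F(\cdot;y)\equiv0$. If it passes, its true failure rate is below $\kappa$. It is then decodable by the Fact, and $F(\cdot;y)\equiv H_y$. This proves the first claim.

The labels are a function of the features, so the classifier has error rate at most $\rho'$. Hence $\Pr_{y,w}[g_y(w)\ne G(w;y)]\le\rho'\lceil\log_2p\rceil$. By Markov's inequality, outside a set of $y$ of probability at most $\lambda\rho'$, the functions $g_y$ and $G(\cdot;y)$ differ on at most a $\kappa/(4(d+2))$ fraction of points.

The test reads $d+2$ uniform points, so such a $y$ has true failure rate at most $\kappa/4$ and passes. Its polynomial $H_y$ is $G(\cdot;y)$. ▌

We say a refresh *succeeds* if both conclusions hold.

**Lemma 2.4** *(Encoding)* If all its refreshes succeed, Encode returns a polynomial $F_S$ of degree at most $S$, and $c^*$ has regret at most $(1+S\lambda)\rho'$ on the problem for which $c$ was trained.

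This lemma is the heart of the argument. The polynomial is exact at every point, although $c$ is arbitrary and every call to the learner was inexact.

**Proof.** If every $F_{i-1}(\cdot;y)$ has degree at most $i-1$, then every $G_i(\cdot;y)$ has degree at most $i$. By Lemma 2.3, so does every $F_i(\cdot;y)$. The degree bound follows by induction.

Draw $x$ from the sampler. Since $x_i$ is a bit,

$$G_i(x_{\le i};x_{>i})=F_{i-1}(x_{<i};x_{\ge i}).$$

Except with probability $S\lambda\rho'$, we have $F_i(\cdot;x_{>i})\equiv G_i(\cdot;x_{>i})$ for all $i$. In that case the equalities chain to give $F_S(x)=c(x)$. So $c^*$ and $c$ disagree with probability at most $S\lambda\rho'$. ▌

**Lemma 2.5** *(Jump)* Given the polynomials of at most $S$ encoded classifiers, $\mathrm{poly}(S)$ successful refreshes yield a procedure that computes jump, relative to these classifiers, correctly on every configuration. It runs in time $\mathrm{poly}(S,M)$.

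**Proof.** Call a function $\{0,1\}^m\to\mathbb F$ *available* if some refreshed procedure computes its multilinear extension.

Suppose a polynomial $H$ of degree at most $2m$ can be evaluated with $O(1)$ calls to refreshed procedures. For $i=1,\dots,m$, replace $H$ by

$$(1-w_i)H|_{w_i=0}+w_iH|_{w_i=1}$$

and refresh the result with empty $y$. The replacement turns every positive power of $w_i$ into $w_i$. It preserves the values on $\{0,1\}^m$ and does not raise the degree. The refreshes are exact, so the restriction of $H$ to $\{0,1\}^m$ becomes available.

Thus constants and coordinates can be made available. At a cost of $m$ refreshes per operation, we can also add, subtract or multiply available functions, permute their variables, or sum over one Boolean variable. In particular we can apply Boolean gates.

Each $F_S$ can be made available. So can the corresponding $c^*$, which equals $F_S^{\,p-1}$ on bit strings. The bits of $\mathrm{next}(u)$ are computed by a polynomial-size circuit from $u$ and the classifiers' values on the query register. Hence we can make $E_0(u,u')=1[\mathrm{next}(u)=u']$ available, and then successively

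$$E_{k+1}(u,u')=\sum_{z\in\{0,1\}^n}E_k(u,z)E_k(z,u').$$

Each squaring takes $O(n)$ operations, and $E_k(u,u')=1[\mathrm{next}^{2^k}(u)=u']$. Finally, bit $i$ of $\mathrm{jump}(u)$ is $\sum_{u'}E_n(u,u')u'_i$. ▌

**Theorem 2.6** *(Space to Time)* There is a polynomial $q$ such that every reduction $\mathcal R$ of space $S$ can be converted, for any $\delta\in(0,1)$, into a reduction $\mathcal R'$ of time $q(S+\log(1/\delta))$ with the following property.

For every environment, every $\rho\in(0,1]$ and every $\rho/q(S)$-accurate learner $\mathcal L'$, there is a $\rho$-accurate learner $\mathcal L$ such that the runs of $\mathcal R'$ with $\mathcal L'$ and of $\mathcal R$ with $\mathcal L$ can be coupled to output the same policy with probability at least $1-\delta$.

**Proof.** Let $\mathcal R'$ be Simulate. It performs $\mathrm{poly}(S)$ refreshes. Take $\delta'$ to be $\delta$ divided by their number.

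Each program of $\mathcal R$ passes through $O(S)$ external configurations, so it is simulated with $O(S)$ jumps. We stop any simulated program that exceeds this bound. Each sampler written by Refresh makes $O(1)$ calls to classifiers or refreshed procedures and runs at most one simulated sampler. This proves the time bound.

Take $q(S)\ge1+S\lambda$. The learner $\mathcal L$ privately carries out the steps of Simulate against $\mathcal L'$ and answers with the encoded classifiers. If a refresh ever fails, it answers with optimal classifiers from then on. By Lemma 2.4 it is $\rho$-accurate.

Give the two runs the same random draws and the same responses from the environment. While all refreshes succeed, Lemma 2.5 shows that the simulated programs behave exactly as the programs of $\mathcal R$ do with $\mathcal L$. All refreshes succeed with probability at least $1-\delta$. ▌

So any guarantee that $\mathcal R$ has against all accurate learners passes to $\mathcal R'$, with additional failure probability $\delta$. We may now design reductions that search exhaustively through a learned model.

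## 3. Obtaining Good Policies

### 3.1. Processes and models

**Definition 3.1** *(Partially Observed Process)* There are $T$ steps, $A$ actions and a fixed initial state $s_1$. At step $t$ the agent chooses $a_t$, and a $b$-bit string $(o_t,r_t,s_{t+1})$ is drawn from $D_t(\cdot\mid s_t,a_t)$.

A policy sees only the *history* $h$ of past actions, observations and rewards. The total reward $R(h)$ lies in $[0,1]$, and $\eta(\pi)$ is its expectation under $\pi$. The process has *hindsight* if its states are revealed when a training episode ends.

Every decision process with finitely encoded observations and rewards has this form, since the state may be the history. We clip $R$ to $[0,1]$ on impossible histories.

Write $\pi(h)$ for the product of the probabilities that $\pi$ assigns to the actions in $h$. Write $hax$ for $h$ extended by action $a$ and outcome $x=(o,r)$. Total variation distance is denoted TV.

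We learn models by a variant of Probing (Langford & Zadrozny, 2005b).

**Lemma 3.2** *(Models from Classifiers)* Given a sampler of pairs $(u,z)$ with $z\in\{0,1\}^b$, and $\xi\in(0,1)$, one classifier with regret at most $(\xi/8b)^2$ defines a conditional distribution $Q$ with

$$E_u\,\mathrm{TV}\big(\Pr(\cdot\mid u),Q(\cdot\mid u)\big)\le\xi .$$

Its probabilities are dyadic numbers computable with $\mathrm{poly}(b/\xi)$ evaluations of the classifier.

**Proof.** Let $J$ be a power of two in $[4b/\xi,8b/\xi]$. Draw a uniform position $i\le b$ and a uniform threshold $\theta\in\{(k-\frac12)/J:1\le k\le J\}$. The features are $(u,i,z_{<i},\theta)$, and the label is $1$ with probability $(1+z_i-\theta)/2$.

Let $f=\Pr(z_i=1\mid u,z_{<i})$. The prediction $1[f>\theta]$ is optimal, and departing from it costs $|f-\theta|$. Let $\hat f$ be the fraction of thresholds at which the classifier predicts $1$.

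For the optimal classifier this fraction is within $1/(2J)$ of $f$. At most two thresholds have $|f-\theta|<1/J$, and a departure at any other costs at least $1/J$. The regret is at most $1/J^2$, so

$$E|\hat f-f|\le\frac1{2J}+\frac2J+\frac1J\le\frac\xi b .$$

Let $Q$ generate the bits in order using $\hat f$. Coupling it with the true distribution bit by bit gives the bound. ▌

Suppose we can draw $s$ from a distribution $\nu_t$, take a uniform action, and see the resulting $(o,r,s')$. Two uses of the lemma give estimates $\hat\nu_t$ and $\hat D_t$. Let $\tau_t(s)=\max_a\mathrm{TV}(D_t(\cdot\mid s,a),\hat D_t(\cdot\mid s,a))$. Then

$$\mathrm{TV}(\nu_t,\hat\nu_t)\le\xi,\qquad \sum_s\nu_t(s)\tau_t(s)\le A\xi,\qquad\sum_s\hat\nu_t(s)\tau_t(s)\le2A\xi.\tag{1}$$

### 3.2. Searching over policies

A policy has exponential size, so we cannot enumerate policies in polynomial space. We can maximize a linear function $\sum_h\pi(h)Y(h)$ by backward induction. For other objectives we use the method of Even-Dar et al. (2009).

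**Lemma 3.3** *(Online Policies)* Let $Y\ge0$ be a function on the histories of one fixed length at most $T$, and let $\zeta\in(0,1)$. There is a rule that, for $K=\mathrm{poly}(T,\log A,1/\zeta)$ rounds, chooses a policy $\pi^k$ and then sees a function $w^k$ with values in $[0,1]$. It guarantees, for every $\pi$,

$$\frac1K\sum_k\sum_h\big(\pi(h)-\pi^k(h)\big)Y(h)w^k(h)\le\zeta\max_{\pi'}\sum_h\pi'(h)Y(h).$$

**Proof.** At the final length set $V=Y$ and $U^k=Yw^k$. At shorter histories set

$$V(h)=\max_a\sum_xV(hax),\quad Q^k(h,a)=\sum_xU^k(hax),\quad U^k(h)=\sum_a\pi^k(a\mid h)Q^k(h,a).$$

By induction $0\le Q^k(h,a)\le V(h)$. At each $h$, choose $\pi^k(\cdot\mid h)$ by Hedge (Freund & Schapire, 1997) with payoffs $Q^k(h,\cdot)/V(h)$, where $0/0=0$. With payoffs and probabilities rounded to $O(\log(AT/\zeta))$ bits, its average regret is at most $\zeta/T$ for a suitable power of two $K$.

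Telescoping over the length of the history shows that the $k$th inner sum in the statement equals

$$\sum_{h\text{ shorter}}\pi(h)\Big[\sum_a\pi(a\mid h)Q^k(h,a)-U^k(h)\Big].$$

The bracket averages over $k$ to at most $V(h)\zeta/T$. At each length, $\sum_h\pi(h)V(h)\le V(\emptyset)$, and $V(\emptyset)$ is the maximum in the statement. ▌

**Space.** Every table and policy below is defined by a recursion of polynomial depth. Each entry is obtained from classifier values and earlier entries by polynomial-time operations, and by sums and maxima over strings of polynomial length. Ties are broken lexicographically.

The entries have polynomially many bits, because the probabilities in Lemmas 3.2 and 3.3 are dyadic and Lemma 3.3 uses only the products $Yw^k$. We never store a table, but recompute entries depth first when needed. The reductions below therefore have polynomial space.

### 3.3. A given distribution over states

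**Theorem 3.4** *(Covered Policies)* Suppose that for each $t$ we can sample $s\sim\nu_t$, a uniform action $a$, and an outcome from $D_t(\cdot\mid s,a)$. For $C\ge1$ and $\epsilon,\delta\in(0,1)$ there is a reduction of time $L=\mathrm{poly}(T,A,b,C,1/\epsilon,\log(1/\delta))$ with the following guarantee.

With any $1/L$-accurate learner, with probability at least $1-\delta$, its output $\hat\pi$ satisfies $\eta(\hat\pi)\ge\eta(\pi)-\epsilon$ for every history-dependent $\pi$ such that $\Pr^\pi(s_t=s)\le C\nu_t(s)$ for all $t\le T$ and all $s$.

**Proof.** Learn $\hat\nu_t$ and $\hat D_t$ as in (1). Let $\hat\eta(\pi)$ and $\hat P_t^\pi$ be the value and state distribution in the learned model. Following the idea of pessimism in batch learning (for example, Liu et al., 2020), define

$$\mathrm{pen}(\pi)=\sum_{t,s}\big(\hat P^\pi_t(s)-C\hat\nu_t(s)\big)_+,\qquad\Phi(\pi)=\hat\eta(\pi)-\mathrm{pen}(\pi).$$

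Couple the true and learned processes until their first disagreement. The distance $\Delta(\pi)$ between their trajectory distributions is then at most $\sum_tE\,\tau_t(s_t)$, where the expectation may be taken in either process.

Taking it in the learned process gives $\Delta(\pi)\le\mathrm{pen}(\pi)+2CAT\xi$. Hence, for every policy,

$$\eta(\pi)\ge\Phi(\pi)-2CAT\xi .$$

For a covered policy, taking it in the true process gives $\Delta(\pi)\le CAT\xi$. Also $\mathrm{pen}(\pi)\le T(\Delta(\pi)+C\xi)\le2CAT^2\xi$. Hence

$$\Phi(\pi)\ge\eta(\pi)-3CAT^2\xi .$$

It remains to maximize $\Phi$. Over sets of states $B_1,\dots,B_T$,

$$\Phi(\pi)=\min_{B_1,\dots,B_T}\Big[\hat\eta(\pi)-\sum_t\big(\hat P_t^\pi(B_t)-C\hat\nu_t(B_t)\big)\Big].$$

Apply Lemma 3.3, with $Y(h)$ the model's probability of the outcomes in a complete history $h$ given its actions. The maximum in that lemma is $1$. In round $k$ take the minimizing sets $B_t^k=\{s:\hat P_t^{\pi^k}(s)>C\hat\nu_t(s)\}$, and set

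$$w^k(h)=\frac{T+R(h)-\hat E\big[\#\{t:s_t\in B^k_t\}\mid h\big]}{T+1}.$$

The conditional expectation, taken in the model, does not depend on the policy being run. The lemma gives $\frac1K\sum_k\Phi(\pi^k)\ge\Phi(\pi)-(T+1)\zeta$ for all $\pi$.

Output the $\pi^k$ with largest $\Phi$. Its loss is at most $5CAT^2\xi+(T+1)\zeta$, which equals $\epsilon$ for $\xi=\epsilon/(10CAT^2)$ and $\zeta=\epsilon/(2T+2)$. Now apply Theorem 2.6. ▌

### 3.4. Exploration

We now let the reduction find its own training distributions.

**Definition 3.5** *(Coverability)* The coverability of a process is $\max_{t\le T}\sum_s\max_\pi\Pr^\pi(s_t=s)$, where $\pi$ ranges over policies that see only the history.

Coverability is at most the number of states and at most $A^{T-1}$. It equals $1$ when actions affect only observations and rewards, however many states there are.

**Preparation.** For a nonnegative table $X(h,s)$, indexed by histories and states at one time step, define

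$$X^\pi(s)=\sum_h\pi(h)X(h,s),\qquad\mathrm{mass}(X)=\max_\pi\sum_sX^\pi(s),\qquad\mathrm{cov}(X)=\sum_s\max_\pi X^\pi(s).$$

Both mass and cov are monotone and subadditive. Let $P_t(h,s)$ be the true probability of the outcomes in $h$ and of $s_t=s$, when the actions in $h$ are forced. The coverability is $\max_{t\le T}\mathrm{cov}(P_t)$.

A very accurate model can have enormous coverability. For example, it may reveal the hidden state with a tiny probability, after which a policy can steer to any of exponentially many states. The next lemma removes such artifacts without knowing where they are.

**Lemma 3.6** *(Trimming)* Let $\gamma\in(0,1)$, $C\ge1$ and $\mathrm{mass}(X)\le1$. Suppose some unknown table $P$ has $\mathrm{cov}(P)\le C$ and $\mathrm{mass}((X-P)_+)\le\gamma/8$. Then a recursion of polynomial depth defines a table $0\le X'\le X$ with

$$\mathrm{cov}(X')\le8C,\qquad\mathrm{mass}(X-X')\le b\gamma/2 .$$

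**Proof.** Suppose $Z=\mathrm{cov}(X)>8C$. We show how to halve cov while removing mass at most $\gamma/2$. Run the following copies of Lemma 3.3 together, all with $\zeta=\gamma/8$.

- For each $s$, one copy has $Y=X(\cdot,s)$. It chooses $\pi_s^k$ and sees $w^k(\cdot,s)$.
- One further copy has $Y(h)=\sum_sX(h,s)$. It chooses $\pi^k$ and sees $\sum_sX(h,s)(1-w^k(h,s))/Y(h)$.

Here $w^k(h,s)=1[\pi^k_s(h)/Z\le\pi^k(h)/\gamma]$. This choice minimizes

$$\Lambda^k(w)=\sum_{h,s}X(h,s)\Big[\frac{\pi^k_s(h)\,w(h,s)}Z+\frac{\pi^k(h)\,(1-w(h,s))}\gamma\Big]$$

over all $w$ with values in $[0,1]$. For a $w$ with $Xw=\min(X,P)$, the hypotheses give $\Lambda^k(w)\le C/Z+1/8\le1/4$. Therefore $\Lambda^k(w^k)\le1/4$.

Let $\bar w$ be the average of the $w^k$. Adding the guarantees of the copies, with weight $1/Z$ for each state's copy and $1/\gamma$ for the last, gives

$$\frac{\mathrm{cov}(X\bar w)}Z+\frac{\mathrm{mass}(X(1-\bar w))}\gamma\le\frac14+\frac{\zeta\,\mathrm{cov}(X)}Z+\frac{\zeta\,\mathrm{mass}(X)}\gamma\le\frac12 .$$

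Replace $X$ by $X\bar w$. The hypotheses still hold, because $X$ has not increased. Initially $\mathrm{cov}(X)\le2^b$, so at most $b$ repetitions are needed. We never perform more. ▌

**Algorithm.** Given an upper bound $C$ on the coverability, set

$$\gamma=\frac{\epsilon}{2bT},\qquad N=\Big\lceil\frac{64CT}\epsilon\Big\rceil,\qquad\xi=\frac{\gamma}{32N^2AT}.$$

Start from $X_1=P_1$, the point mass at the empty history and $s_1$. For $t=1,\dots,T$:

1. Trim $X_t$ to get $X'_t$, and let $m_t(s)=\max_\pi (X'_t)^\pi(s)$.
2. For $j=1,\dots,N$, let $\pi_j$ maximize $\sum_{s\in B_j}(X'_t)^\pi(s)$, where
$$B_j=\Big\{s:\sum_{i<j}(X'_t)^{\pi_i}(s)<m_t(s)\Big\}.$$
3. Let $\nu_t$ be the true distribution of $s_t$ under a uniformly chosen $\pi_j$. Learn $\hat\nu_t$ and $\hat D_t$ as in (1). The sampler follows $\pi_j$, acts uniformly from step $t$ on, and reads the states in hindsight.
4. Set $X''_t(h,s)=X'_t(h,s)\,1[m_t(s)\le2N\hat\nu_t(s)]$, and
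$$X_{t+1}(hax,s')=\sum_sX''_t(h,s)\,\hat D_t(x,s'\mid s,a).$$

Output a policy $\hat\pi$ maximizing $\hat\eta(\pi)=\sum_{h,s}\pi(h)X_{T+1}(h,s)R(h)$.

**Discussion.** Discarding poorly visited states goes back to Kearns and Singh (1998). Step 4 judges visits by a fresh estimate of where the chosen policies really go. This keeps earlier model errors from being amplified at each step.

**Theorem 3.7** *(Reinforcement Learning with Hindsight to Classification)* For $C\ge1$ and $\epsilon,\delta\in(0,1)$ there is a reduction of time $L=\mathrm{poly}(T,A,b,C,1/\epsilon,\log(1/\delta))$ with the following guarantee. On every process with hindsight and coverability at most $C$, with any $1/L$-accurate learner,

$$\max_\pi\eta(\pi)-\eta(\hat\pi)\le\epsilon$$

with probability at least $1-\delta$. The maximum is over all history-dependent policies.

**Proof.** We analyze the algorithm above with a $(\xi/8b)^2$-accurate learner and then apply Theorem 2.6.

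*Invented mass.* Let $e_t=\mathrm{mass}((X_t-P_t)_+)$, so $e_1=0$. Regard $D_t$ and $\hat D_t$ as operators on tables, as in step 4. Both preserve the total weight that any policy gives to a table. We have

$$X_{t+1}-P_{t+1}=D_t(X''_t-P_t)+(\hat D_t-D_t)X''_t .$$

Also $X''_t\le X_t$, and $(X''_t)^\pi(s)\le2N\hat\nu_t(s)$ for every $\pi$. By (1),

$$e_{t+1}\le e_t+2N\sum_s\hat\nu_t(s)\tau_t(s)\le e_t+4NA\xi .$$

So every $e_t$ is at most $\bar e=4NAT\xi=\gamma/(8N)$. Since also $\mathrm{mass}(X_t)\le1$, Lemma 3.6 applies at every step with $P=P_t$. In particular $\sum_sm_t(s)\le8C$.

*Discarded mass.* Fix $t$. Step 1 discards mass at most $b\gamma/2$. We split the states discarded in step 4 according to whether they lie in $B_{N+1}$.

The sets $B_j$ decrease. A state leaves them once its accumulated weight reaches $m_t(s)$, and each policy adds at most $m_t(s)$. Therefore

$$\sum_{j=1}^N\sum_{s\in B_j}(X'_t)^{\pi_j}(s)\le2\sum_sm_t(s)\le16C .$$

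Each $\pi_j$ is optimal for $B_j\supseteq B_{N+1}$. So every policy gives weight at most $16C/N$ to $B_{N+1}$.

Let $W=\sum_j(X'_t)^{\pi_j}$. A discarded state outside $B_{N+1}$ has $W(s)\ge m_t(s)>2N\hat\nu_t(s)$, and hence $m_t(s)\le2(W(s)-N\hat\nu_t(s))$. Since $N\nu_t=\sum_jP_t^{\pi_j}$,

$$\sum_s\big(W(s)-N\hat\nu_t(s)\big)_+\le Ne_t+N\xi\le2N\bar e .$$

These states therefore have weight at most $4N\bar e$ under every policy. Over all steps, a policy loses weight at most

$$\ell=T\Big(\frac{b\gamma}2+\frac{16C}N+4N\bar e\Big)\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon4 .$$

*Values.* Fix $\pi$ and consider the signed measure $\pi(h)(X_{T+1}-P_{T+1})(h,s)$. Its positive part has weight at most $\bar e$, and its total is at least $-\ell$. Its negative part thus has weight at most $\ell+\bar e$. Since $0\le R\le1$,

$$-\ell-\bar e\le\hat\eta(\pi)-\eta(\pi)\le\bar e .$$

The maximizer of $\hat\eta$ consequently has regret at most $\ell+2\bar e\le\epsilon$. ▌

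### 3.5. What cannot be removed

The familiar combination lock defeats even an unrestricted learner. It has two actions and no observations. It pays $1$ at the end exactly when the $T$ actions spell a secret word.

**Proposition 3.8** *(Lock)* For every reduction of space $S$ and every $\rho\in(0,1]$, there are a secret and a $\rho$-accurate learner for which the output policy has expected value at most $4S^2/(\rho2^T)$.

**Proof.** Let $D_0$ be the process that never pays. The learner answers with a fixed optimal classifier for the sampler's distribution under $D_0$ whenever this answer has true regret at most $\rho$. Otherwise it answers optimally.

Fix the main program's random draws and run it on $D_0$. It tries at most $S$ words. Each sampler plays at most $S$ episodes, so at most $2S/\rho$ words are tried by it with probability above $\rho/2$. For any other secret, the sampler's distribution is within $\rho/2$ of its distribution under $D_0$, and the learner's answer is unchanged.

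Thus all but $S+2S^2/\rho$ secrets lead to the same output policy. The values of that policy sum to $1$ over all secrets. The average value is at most $(1+S+2S^2/\rho)2^{-T}$. Average over the random draws and choose the worst secret. ▌

If the state is the history, hindsight reveals nothing new and the coverability is $C=2^{T-1}$. Constant regret below $1$ then requires $S^2/\rho=\Omega(C)$. If the state is the single bit "correct so far", the coverability is at most $2$. So Theorem 3.7 fails when the states are not revealed.

## 4. Discussion

Within the model of Definition 2.1, prediction ability does solve temporal credit assignment. Once a polynomial-space procedure can extract a good policy from learned classifiers, further classification makes that procedure fast. The remaining cost is that of gathering relevant experience, which coverability controls in Theorem 3.7.

The result also shows how strong the assumption of prediction ability is. The problems posed by Refresh are noiseless, so their regret can be measured on held-out examples. But they are algebraic, and we do not expect ordinary learning algorithms to solve them. A learner could answer them perfectly by returning the labeling program, at a cost that multiplies with every refresh. Charging one step per evaluation expresses the assumption that classifiers stay small.

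Some hard problems are unavoidable. Condon et al. (1997) show that every PSPACE language has a game between a prover and a coin tosser, with a constant gap in value, whose referee uses logarithmically many coins and reads a constant number of moves. Hiding the referee's coins and the moves it may read in the state gives a process with polynomially many states, which anyone can simulate. Take any reduction with the guarantee of Theorem 3.7. A polynomial-time learner that always met its regret requirement with classifiers of a fixed polynomial size would place PSPACE in BPP.

Langford and Zadrozny (2005a) asked whether the problems created by reductions resemble natural classification problems. Theorem 2.6 makes that question central, since polynomial running time alone restricts a reduction very little. It remains open which partially observed processes can be solved using only prediction problems that practical learners handle well.
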